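# Traveling Salesman Facets and Forbidden Minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fonlupt and Naddef characterized the graphs whose graphical traveling salesman polyhedron is described by nonnegativity and cut inequalities. Lam and Newman did the same for traveling salesman walks. We determine when *any* finite list of inequalities suffices, and when the facet coefficients stay bounded.

Let $L_k$ consist of three paths of lengths $3$, $3$ and $k$ joining two vertices, and let $\Theta_k$ consist of $k$ paths of length $3$ joining two vertices. For any class of connected undirected graphs, we prove that the graphical traveling salesman polyhedra have bounded facet coefficients if and only if the class excludes some $L_k$ as a minor. They are described by nonnegativity and the zero-liftings of finitely many inequalities if and only if the class also excludes some $\Theta_k$. Both statements hold for walks with arbitrary endpoints when $L_k$ is replaced by the cycle $C_k$.

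The main tool is an exact relation between walks and tours. The $s$-$t$ walk polyhedron equals the tour polyhedron of the graph with $s$ and $t$ identified, intersected with the $s$-$t$ cut inequalities, if and only if there is no $C_6$ minor with $s$ and $t$ opposite.

## 1 Introduction

In the graphical traveling salesman problem, we seek a cheapest closed walk that visits every vertex of a graph at least once. In the traveling salesman walk problem, the walk runs from a given vertex $s$ to a given vertex $t$. Cutting plane methods for these problems rely on linear inequalities that hold for all solutions.

The simplest are the *cut inequalities*: a solution crosses every cut at least twice, or at least once if the cut separates $s$ from $t$. Fonlupt and Naddef [FN92] found the graphs on which these inequalities and nonnegativity describe the convex hull of tours. Lam and Newman [LN08] found the corresponding graphs for walks.

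A cut inequality comes from a graph with two vertices, obtained by shrinking each side of the cut. Any valid inequality on a small graph can be transferred to larger graphs in the same way. This operation is called zero-lifting [CFN85, NR93], and it underlies the local cuts of Applegate, Bixby, Chvátal and Cook [ABCC01].

The theorems of [FN92] and [LN08] say when shrinking to two vertices is enough. In this paper we ask when shrinking to a bounded number of vertices is enough. We also ask when there is a description with bounded coefficients. The perfect matching polytope, for example, has a description with coefficients 0 and 1.

### 1.1 Notation and definitions

Graphs are finite, simple, undirected and connected unless stated otherwise. We regard $x\in\mathbb Z_+^E$ as a multigraph on the vertices of $G=(V,E)$. We write $\delta(S)$ for the set of edges leaving $S$, and $x(F)=\sum_{e\in F}x_e$.

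Let $T\subseteq V$ have even size. A *$T$-tour* is a vector $x\in\mathbb Z_+^E$ that connects $V$ and has odd degree exactly on $T$. It is a *tour* if $T=\emptyset$ and an *$s$-$t$ walk* if $T=\{s,t\}$. Let $Q(G,T)$ be the convex hull of the $T$-tours. The *tour polyhedron* of $G$ is $Q(G,\emptyset)$. The *walk polyhedra* of $G$ are the polyhedra $Q(G,T)$ with $|T|\le2$.

The recession cone of $Q(G,T)$ is $\mathbb R_+^E$. Hence $Q(G,T)$ is full dimensional, and every valid inequality $cx\ge\tau$ has $c\ge0$. We call a facet-defining inequality simply a *facet*, and scale it so that the entries of $c$ are relatively prime integers. A valid inequality with $c\ne0$ defines a facet if and only if, whenever it is the sum of two valid inequalities, both are nonnegative multiples of it. A facet is *positive* if $c_e>0$ for all $e$.

Partition $V$ into sets that induce connected subgraphs. Let $H$ be the simple graph obtained by contracting these parts, and let $T'$ be the set of parts containing an odd number of vertices of $T$. Every $T$-tour of $G$ maps to a $T'$-tour of $H$.

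Conversely, take a $T'$-tour of $H$ and place it on any edges of $G$ that represent its edges. It *extends* to a $T$-tour of $G$: fix a spanning tree of each part and add one or two copies of each tree edge, as parity requires.

The *lift* of an inequality for $Q(H,T')$ has coefficient 0 inside the parts. Every other edge receives the coefficient of its image, and the right-hand side is unchanged. Lifts of valid inequalities are valid.

For $\ell_1,\dots,\ell_r\ge3$, let $\theta(\ell_1,\dots,\ell_r)$ consist of internally disjoint paths $P_1,\dots,P_r$ from $s$ to $t$, where $P_i$ has $\ell_i$ edges. Define
$$L_k=\theta(3,3,k),\qquad \Theta_k=\theta(3,\dots,3)\ \text{ with $k$ paths}.$$
Note that $C_{k+3}=\theta(3,k)$. For tours, the following example is a path inequality of Cornuéjols, Fonlupt and Naddef [CFN85].

**Example 1.1** *Let $G=\theta(\ell_1,\dots,\ell_r)$ with $r\ge2$. Let $T=\emptyset$ if $r$ is odd and $T=\{s,t\}$ if $r$ is even. Then*
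$$\sum_{i=1}^r\frac{x(P_i)}{\ell_i-2}\ \ge\ 1+\sum_{i=1}^r\frac{\ell_i}{\ell_i-2}\tag{1}$$
*defines a facet of $Q(G,T)$.*

To see this, note that the multiplicities of a $T$-tour along $P_i$ all have the same parity. If they are odd, then $x(P_i)\ge\ell_i$. If they are even, then at most one is zero, so $x(P_i)\ge\ell_i+(\ell_i-2)$. The parity at $s$ forces at least one even path, so (1) is valid.

For each edge $e\in P_i$, equality holds for the $T$-tour that omits $e$, doubles the rest of $P_i$, and uses every other path once. A linear function that is constant on these $T$-tours has a single coefficient $a_i$ on each $P_i$, with $(\ell_i-2)a_i$ independent of $i$. Hence (1) defines a facet.

In particular, the tour polyhedron of $L_k$ and a walk polyhedron of $C_{k+3}$ each have a facet with coefficients $1$ and $k-2$. For $\Theta_k$ we obtain the facet $x(E)\ge3k+1$.

### 1.2 Our results

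We show that these examples are the only obstructions. If a class of graphs has tour facets with unbounded coefficients, of whatever form, then it contains every $L_k$ as a minor. If its tour polyhedra cannot be described by nonnegativity and the lifts of finitely many inequalities, then it contains every $L_k$ or every $\Theta_k$. For walks, long cycles take the place of $L_k$. Section 2 gives the precise statements.

The graph $L_k$ is a 6-cycle with a long ear joining two opposite vertices. That 6-cycle is the obstruction found by Lam and Newman, who also used an ear to pass from walks to tours. In Section 3 we prove that, when this obstruction is absent, the walk polyhedron is determined by a tour polyhedron and the $s$-$t$ cuts. In Section 4 we deduce that an $L_k$ minor free graph with a positive tour facet has no long path. Section 5 treats graphs without long paths, and Section 6 combines the results.

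The closest earlier results are those of [FN92] and [LN08]. Conforti, Fiorini and Pashkovich [CFP16] studied the largest right-hand side of a facet for a different polyhedron, the cut dominant, and characterized the graphs where it is at most 2; see also [CK22]. Naddef and Rinaldi [NR91] built facets by gluing along two vertices, and our Lemma 4.1 gives a necessary condition for such a gluing. Ding and Marshall [DM18] described the structure of graphs without large theta minors. In approximation algorithms, paths reduce to tours with an arbitrarily small loss [TVZ22, Li26], but those reductions do not give linear descriptions.

The bounds in our proofs are very large, and we do not try to optimize them.

## 2 Bounded and Finite Descriptions

We begin with the two known characterizations. The *prism* consists of two triangles joined by a perfect matching. The *pyramid* is $K_4$ with the three edges at one vertex each subdivided once.

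**Theorem 2.1** [FN92] *The tour polyhedron of $G$ is described by nonnegativity and cut inequalities if and only if $G$ has no $L_3$, pyramid or prism minor.*

**Theorem 2.2** [LN08] *All walk polyhedra of $G$ are described by nonnegativity and cut inequalities if and only if $G$ has no $C_6$ minor.*

**Definition 2.3** *A family of polyhedra $Q(G,T)$ is* finitely described *if there is a finite list of valid inequalities, each for some $Q(H,T')$, such that every member of the family is described by nonnegativity and lifts of inequalities in the list.*

The next two theorems are our main results. The class $\mathcal G$ need not be closed under minors.

**Theorem 2.4** *Let $\mathcal G$ be a class of connected graphs, and consider the tour polyhedra of its members.*

*(a) Their facets have bounded coefficients if and only if, for some $k\ge3$, every graph in $\mathcal G$ is $L_k$ minor free.*

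*(b) The following are equivalent:*

1. *The polyhedra are finitely described.*
2. *Their facets have bounded right-hand sides.*
3. *For some $k\ge3$, every graph in $\mathcal G$ is both $L_k$ minor free and $\Theta_k$ minor free.*

**Theorem 2.5** *Theorem 2.4 remains true with walk polyhedra in place of tour polyhedra and $C_k$ in place of $L_k$.*

We first record two standard reductions. The first shows that large coefficients pass from a minor to the whole graph. Similar arguments appear in [FN92, CFP16].

**Lemma 2.6** *Let $H$ be a minor of $G$, and let $T'\subseteq V(H)$ have even size. There is a set $T\subseteq V(G)$ with $|T|=|T'|$ such that the largest coefficient and the largest right-hand side among the facets of $Q(G,T)$ are at least those of $Q(H,T')$.*

*Proof.* Since $G$ is connected, we may assume that the branch sets of the minor partition $V(G)$. Let $T$ contain one vertex from each branch set in $T'$. Let $Z$ be the union of spanning trees of the branch sets, and regard $E(H)$ as a subset of $E(G)$.

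Given $x\in\mathbb R^{E(H)}$, assign a large value $M$ to the edges of $Z$ and the value 0 to the remaining edges of $G$. By the extension property of Section 1.1, $x\in Q(H,T')$ if and only if the resulting vector lies in $Q(G,T)$ for all large $M$.

Thus $Q(H,T')$ is described by those facets of $Q(G,T)$ that vanish on $Z$, restricted to $E(H)$. Every facet of $Q(H,T')$ appears among these restrictions, multiplied by a positive integer. □

**Lemma 2.7** *Every facet of $Q(G,T)$ other than a nonnegativity inequality is the lift of a positive facet of some $Q(H,T')$. A graph with a positive facet is $K_2$ or is 2-connected.*

*Proof.* Let $cx\ge\tau$ be the facet. We have $\tau>0$, since otherwise it is a nonnegative combination of nonnegativity inequalities. Obtain $H$ by contracting the edges with coefficient 0. Give each edge of $H$ the smallest coefficient among the edges representing it, and call this vector $c'$. Then $c'>0$. Every $T'$-tour of $H$ extends to a $T$-tour of the same cost, so $c'x\ge\tau$ is valid.

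Let $\tilde cx\ge\tau$ be its lift. Our facet is the sum of this inequality and the valid inequality $(c-\tilde c)x\ge0$. As $\tau>0$, this forces $c=\tilde c$. Any decomposition of $c'x\ge\tau$ into two valid inequalities lifts to a decomposition of $cx\ge\tau$. Hence $c'x\ge\tau$ is a facet.

If a graph is the union of two subgraphs sharing one vertex, then its polyhedron is the Cartesian product of polyhedra on the two subgraphs. Each facet then vanishes on one of them. □

## 3 Connection between Walks and Tours

In this section, $G$ has two distinct roots $s$ and $t$, and *walk* means $s$-$t$ walk.

**Definition 3.1** *A* rooted hexagon *consists of a cycle $Z$ and two disjoint paths from $s$ and $t$ to $Z$ whose last vertices are at distance at least 3 on $Z$. The paths may be single vertices, and each meets $Z$ only in its last vertex.*

This is the subgraph form of a $C_6$ minor with $s$ and $t$ at opposite vertices.

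A *cover* is a vector $x\in\mathbb Z_+^E$ in which every vertex other than $s$ and $t$ has even degree and every component contains a root. Equivalently, it is a tour of the multigraph obtained by identifying $s$ and $t$. There are three kinds of covers.

- If the roots have odd degree, they lie in the same component and the cover is a walk.
- If they have even degree and the cover is connected, it is a tour.
- Otherwise the cover is *split*. It has exactly two components, and we call the one containing $s$ its *side*.

Adding or deleting a copy of $st$ turns a cover into a cover and changes the parity at the roots. The same holds for a *shift*, which replaces a copy of $sw$ by a copy of $wt$, or conversely.

**Lemma 3.2** *Suppose that $G$ has no rooted hexagon. Let $c\ge0$, and let $\omega$ be the minimum cost of a walk.*

*(i) Every tour $x$ satisfies $cx\ge\omega$.*

*(ii) Let $b$ be a split cover with side $S$, and let $x$ be a cover with $m=x(\delta(S))\ge1$. Then*
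$$cx+(m-1)\,cb\ \ge\ m\,\omega.\tag{2}$$

*Proof.* We prove both parts by induction on $|V|$, using the following observation.

Let $G'$ be a connected spanning subgraph in which $s$ and $t$ are nonadjacent and have no common neighbor. Two internally disjoint $s$-$t$ paths in $G'$ would form a rooted hexagon. So by Menger's theorem, $G'=G_1\cup G_2$, where $G_1$ and $G_2$ are connected, $s\in G_1$, $t\in G_2$, and the two graphs share only a vertex $z\notin\{s,t\}$.

Root $G_1$ at $s,z$ and $G_2$ at $z,t$. Both are smaller than $G$. Neither has a rooted hexagon, since it could be extended through the other graph. Their minimum walk costs satisfy $\omega_1+\omega_2\ge\omega$. Covers of $G'$ restrict to covers of $G_1$ and $G_2$, and tours restrict to tours.

(i) If $x$ uses $st$, deleting one copy gives a walk. If $x$ uses both $sw$ and $wt$ for some $w$, then the two opposite shifts at $w$ give two walks with average $x$. Otherwise we apply the observation to the support of $x$, and induction gives $cx\ge\omega_1+\omega_2\ge\omega$.

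(ii) Let $f(x)$ be the left side of (2) minus the right side, with $m=x(\delta(S))$ regarded as a function of $x$. Then $f$ is affine. If $m=1$, then $s$ has odd degree, so $x$ is a walk and $f(x)\ge0$.

We now modify $x$ by steps that change $m$ by one and do not increase $f$. If $m$ ever reaches 1, we are done.

First delete all copies of $st$ from $x$. Each deletion changes $f$ by $\omega-cb-c_{st}$. This is at most 0, because adding $st$ to $b$ gives a walk.

Next consider each common neighbor $w$ of the roots in turn. Suppose $w\in S$; the other case is symmetric. Then $b$ does not use $wt$. Shifting a copy of $wt$ to $sw$ in $x$ changes $f$ by
$$\Delta=\omega-(cb-c_{sw}+c_{wt}).$$
If $\Delta\le0$, shift all copies of $wt$ to $sw$. If $\Delta>0$, shift all copies of $sw$ to $wt$. In the latter case $b$ does not use $sw$, since a shift in $b$ would give a walk of cost less than $\omega$. In both cases, one of $sw$ and $wt$ is now outside the support of $b+x$.

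After these steps, $m\ge2$ and the observation applies to the support $G'$ of $b+x$. By symmetry, assume $z\in S$. Let $b_i$ and $x_i$ be the restrictions to $G_i$. The set $V\setminus S$ is connected by $b$, contains $t$ and avoids $z$, so it lies in $G_2-z$. Therefore $b_1$ is a tour, $b_2$ is split, and $x_2$ has $m$ edges leaving the side of $b_2$. By induction,
$$cx_2+(m-1)\,cb_2\ge m\,\omega_2.\tag{3}$$

In $G_1$, part (i) gives $cb_1\ge\omega_1$. We claim that
$$(cx_1-\omega_1)+(cb_1-\omega_1)\ge0.\tag{4}$$
This is clear unless $cx_1<\omega_1$, in which case $x_1$ is split by (i). The tour $b_1$ has $m'\ge2$ edges leaving the side of $x_1$. Part (ii) in $G_1$, with the roles of $b_1$ and $x_1$ exchanged, gives
$$(cb_1-\omega_1)+(m'-1)(cx_1-\omega_1)\ge0.$$
Since $cx_1-\omega_1<0$ and $m'-1\ge1$, this implies (4).

Adding $(m-2)(cb_1-\omega_1)\ge0$ to (4) gives $cx_1+(m-1)cb_1\ge m\omega_1$. Together with (3), this proves (2). □

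**Corollary 3.3** *Suppose that $G$ has no rooted hexagon. Let $c\ge0$, and let $\beta$ and $\omega$ be the minimum costs of a cover and of a walk. If $\beta<\omega$, then a cheapest cover is split, and its side $S$ satisfies*
$$cx\ \ge\ \beta+(\omega-\beta)\,x(\delta(S))\qquad\text{for every cover }x.$$

*Proof.* A cheapest cover is not a walk, and it is not a tour by Lemma 3.2(i). The inequality is immediate when $x(\delta(S))=0$, and otherwise it is (2). □

**Theorem 3.4** *The polyhedron $Q(G,\{s,t\})$ equals*
$$\{x\in\operatorname{conv}(\text{covers}) : x(\delta(S))\ge1\text{ whenever } s\in S,\ t\notin S\}\tag{5}$$
*if and only if $G$ has no rooted hexagon.*

*Proof.* Every walk lies in (5). Suppose that there is no rooted hexagon, and let $c\ge0$. Every point of (5) has cost at least $\omega$. This is clear if $\beta=\omega$, and otherwise it follows from Corollary 3.3. So (5) satisfies every valid inequality of $Q(G,\{s,t\})$.

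Now suppose that there is a rooted hexagon. Then $V$ can be partitioned into six connected parts, joined cyclically by six edges, with $s$ and $t$ in opposite parts. Give these six edges cost 1, edges inside the parts cost 0, and all other edges cost 7. The six edges extend to a tour of cost 6, which lies in (5). Every walk costs at least 7, by Example 1.1 for $C_6$. □

## 4 $L_k$ Minor Free Graphs

In this section we show that an $L_k$ minor free graph with a positive tour facet has no long path. The hypothesis on the facet is needed, since cycles and wheels of every size are $L_3$ minor free.

A *2-separation* of a 2-connected graph $G$ is a pair of edge-disjoint subgraphs $H_1,H_2$ with union $G$ that share exactly two vertices $s,t$, such that each has a further vertex. Both subgraphs are connected, and we root them at $s$ and $t$.

**Lemma 4.1** *Suppose that $G$ is 2-connected and that its tour polyhedron has a positive facet. Then in every 2-separation, at least one of $H_1$ and $H_2$ has a rooted hexagon.*

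*Proof.* Let $cx\ge\tau$ be the facet, and suppose that neither subgraph has a rooted hexagon. Let $c_i$ agree with $c$ on $H_i$ and vanish elsewhere. Let $\beta_i$ and $\omega_i$ be the minimum costs of a cover and a walk of $H_i$. Put $\gamma_i=\omega_i-\beta_i$, and assume $\gamma_1\le\gamma_2$.

A tour of $G$ restricts to a cover of each $H_i$. Also, a walk of $H_1$ and a walk of $H_2$ together form a tour. Thus
$$\beta_1+\beta_2\ \le\ \tau\ \le\ \omega_1+\omega_2\ \le\ \beta_1+\beta_2+2\gamma_2.\tag{6}$$
If $\gamma_2=0$, then our facet is the sum of the valid inequalities $c_ix\ge\beta_i$. These are not multiples of it, a contradiction.

So $\gamma_2>0$. Let $b$ be a cheapest cover of $H_2$. By Corollary 3.3 it is split. Let $F$ be the set of edges of $H_2$ leaving its side. Our facet is the sum of
$$c_2x-\gamma_2\,x(F)\ge\beta_2,\tag{7}$$
$$c_1x+\gamma_2\,x(F)\ge\tau-\beta_2.\tag{8}$$
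Inequality (7) is valid by Corollary 3.3. To check (8), let $x$ be a tour of $G$ and let $x_1$ be its restriction to $H_1$.

**Case 1.** $x(F)=0$. Then $x$ connects $s$ to $t$ within $H_1$, and both have even degree there, so $x_1$ is a tour of $H_1$. Hence $x_1+b$ is a tour of $G$, and $c_1x+\beta_2\ge\tau$.

**Case 2.** $x(F)=1$. Both restrictions of $x$ are walks. The left side of (8) is at least $\omega_1+\omega_2-\beta_2$, and (6) applies.

**Case 3.** $x(F)\ge2$. The left side of (8) is at least $\beta_1+2\gamma_2$, and (6) applies again.

It follows that (7) is a multiple of the facet. It vanishes on $H_1$, so it is the zero multiple. Since $c>0$, every edge of $H_2$ lies in $F$. But $b$ uses no edge of $F$, so $b=0$. Then $H_2$ has no vertex other than its roots, a contradiction. □

We need three facts from graph theory. The wheel $W_m$ has a rim cycle $r_1,\dots,r_m$ and a hub $h$ adjacent to all rim vertices.

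**Theorem 4.2**

*(a)* [Dir52] *If a 2-connected graph has no cycle with more than $\ell$ edges, then it has no path with more than $\ell^2$ edges.*

*(b)* [DDW16] *For every $m\ge3$ there is an $N$ such that every 3-connected graph containing a path with $N$ edges has a $W_m$ minor.*

*(c)* (Splitter theorem [Sey80]) *Let $W_m$, $m\ge4$, be the largest wheel minor of a 3-connected graph $G\ne W_m$. Then $G$ has a minor obtained from $W_m$ either by adding a chord of the rim, or by splitting the hub into two adjacent vertices of degree at least 3.*

**Theorem 4.3** *For every $k\ge3$ there is a number $d(k)$ with the following property. If $G$ is $L_k$ minor free and its tour polyhedron has a positive facet, then no path of $G$ has more than $d(k)$ vertices.*

*Proof.* By Lemma 2.7 we may assume that $G$ is 2-connected. By Theorem 4.2(a), it suffices to reach a contradiction when $G$ has a cycle $C$ that is sufficiently long in terms of $k$. We use two ways of finding an $L_k$ minor.

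(A) One member of a 2-separation has a rooted hexagon, and the other has a path with at least $k$ edges between the roots.

(B) There are a cycle $Z$ with at least $2k$ edges and a path with at least 3 edges, such that the path meets $Z$ only in its ends and these are at distance at least 3 on $Z$.

**Step 1: reduction to a 3-connected graph.** Say that $G$ *expands* a graph $G_0$ if it is obtained by replacing each edge $e=uv$ of $G_0$ with a connected graph $H_e$, rooted at $u$ and $v$, in which every $u$-$v$ path has fewer than $k$ edges. The other vertices of $H_e$ are its *inner vertices* and belong to no other $H_f$. The graph $G$ expands itself. Choose $G_0$ with as few vertices as possible.

Every cycle inside some $H_e$ has fewer than $2k$ edges. Indeed, 2-connectivity gives two disjoint paths in $H_e$ from the roots to the cycle, and we can join them along the longer arc. So $C$ is not inside any $H_e$, and it gives a cycle of $G_0$ with at least $|C|/k$ edges. Moreover, $G_0$ has no cut vertex, because $G$ has none.

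Suppose that $G_0$ has a 2-separation with roots $u,v$. It induces a 2-separation of $G$. By Lemma 4.1 and (A), one member of the latter has no $u$-$v$ path with $k$ or more edges. We can represent this entire member by the edge $uv$, merging it with $H_{uv}$ if that exists. This contradicts the choice of $G_0$. Hence $G_0$ is 3-connected.

**Step 2: $G_0$ is a wheel.** By Theorem 4.2(b), the largest wheel minor $W_m$ of $G_0$ has $m\ge4k$. We rule out both outcomes of Theorem 4.2(c).

Suppose that a chord is added. We may label it $r_1r_j$ with $3\le j\le m/2+1$. Then (B) applies to the cycle $r_1r_jr_{j+1}\dots r_m$ and the path $r_1r_2hr_{m-2}$.

Suppose that the hub is split into $h_1$ and $h_2$. We may assume that $r_1$ is adjacent to $h_1$ and $r_2$ to $h_2$. Then $r_5$ is joined to $r_1$ or $r_2$ by a path of length 3 through $h_1h_2$, and (B) applies to the rim.

Since $G_0$ is a minor of $G$, we conclude that $G_0=W_m$.

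**Step 3: $G$ is a wheel.** If the graph replacing a spoke had an inner vertex, then by 2-connectivity it would have a path with at least two edges between its roots. Continuing from the hub to a rim vertex three positions away gives (B). So the spokes are single edges.

For each rim edge $f$, the graph $H_f$ has no rooted hexagon, by (A). Suppose that one of these graphs has an inner vertex, say the one for $e=r_mr_1$. Let $R$ be the rest of $G$, rooted at $r_1$ and $r_m$. By Lemma 4.1, $R$ has a rooted hexagon. Let $Z$ be its cycle.

If $Z$ lies in one $H_f$, then final segments of the two paths give a rooted hexagon of $H_f$, which is impossible. Otherwise $Z$ consists of two spokes $hr_i$ and $hr_j$ with $i<j$, together with a path from $r_i$ to $r_j$ through the graphs between them. A path in $R$ from $r_1$ first meets $Z$ at $r_i$ or $h$. A path from $r_m$ first meets $Z$ at $r_j$ or $h$. These vertices are within distance 2 on $Z$, a contradiction. So $G=W_m$.

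**Step 4: wheels have no positive facet.** The three graphs of Theorem 2.1 have maximum degree 3, so if one is a minor of a wheel, then a subdivision of it is a subgraph. In a subgraph of a wheel, every vertex of degree 3 is equal or adjacent to the hub. In the three subdivisions, no vertex is equal or adjacent to all vertices of degree 3.

By Theorem 2.1, every tour facet of a wheel is therefore a nonnegativity or cut inequality. None of these is positive, since a wheel contains a triangle. This is the desired contradiction. □

## 5 Graphs without Long Paths

A graph without long paths can still have arbitrarily large positive facets, as $\Theta_k$ shows. We first prove that their coefficients are bounded.

We describe the optimal $T$-tours by the usual dynamic program on a depth-first search tree, and show that only boundedly many cost differences matter at each node. The facet is then determined by short linear equations arranged along a tree of bounded depth. The last step is similar in spirit to the fractionality bounds for matrices of small treedepth in [BKO21].

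**Theorem 5.1** *For every $d$ there is a number $K(d)$ with the following property. If no path of $G$ has more than $d$ vertices, then for every $T$, every positive facet of $Q(G,T)$ has coefficients at most $K(d)$.*

*Proof.* Let $cx\ge\tau$ be the facet. Take a depth-first search tree of $G$ with root $r$. Every edge of $G$ joins a vertex to one of its ancestors. Attach each edge of $G$ as a new leaf below its lower end. The resulting tree $F$ has depth at most $d$.

For a node $b$ of $F$, let $V_b$ and $E_b$ be the vertices and edges of $G$ in its subtree. Let $A_b$ be its set of proper ancestors, so that $|A_b|\le d$. All edges incident with $V_b$ lie in $E_b$, and all edges of $E_b$ have their ends in $V_b\cup A_b$.

A *type* at $b\ne r$ is a pair $(P,\pi)$, where $P\subseteq A_b$ and $\pi$ is a partition of $A_b$. There are at most $q=(2d)^d$ types. A vector $x\in\mathbb Z_+^{E_b}$ *has* this type if

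- its set of odd-degree vertices is $P\cup(T\cap V_b)$,
- it connects every vertex of $V_b$ to $A_b$, and
- each class of $\pi$ lies in one component of $x$.

A vector may have several types. At the root there is just one type, that of being a $T$-tour.

All children $b$ of a vertex $a$ have the same set $A_b=A_a\cup\{a\}$. Define the *sum* of their types by taking the symmetric difference of the sets and the join of the partitions. For each type $\sigma$ at $a$ there is a set $\Gamma(\sigma)$ such that $x$ has type $\sigma$ if and only if its restrictions to the children have types $\sigma_b$ with sum in $\Gamma(\sigma)$.

Explicitly, for $\sigma=(P,\pi)$ the set $\Gamma(\sigma)$ consists of the pairs $(P\cup(T\cap\{a\}),\pi')$ in which $\{a\}$ is not a class of $\pi'$ and each class of $\pi$ lies in a class of $\pi'$. At the root, only the parity of $r$ is prescribed.

Let $f_b(\sigma)$ be the minimum cost of a vector of type $\sigma$ at $b$, or $\infty$ if there is none. Let $\mu_b=\min_\sigma f_b(\sigma)$, and call $f_b(\sigma)-\mu_b$ the *excess* of $\sigma$ at $b$. A choice $(\sigma_b)$ of types for the children of $a$ is *optimal* if, for some $\sigma$, it has finite and minimum total cost among the choices with sum in $\Gamma(\sigma)$.

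**Claim 1.** *In an optimal choice, fewer than $2d$ children have positive excess.*

Suppose not. The join of all the partitions is already generated by at most $d-1$ children. Outside these, there are at least $d+1$ children with positive excess. For each of them, choose a type $\rho_b$ of excess 0 whose partition consists of singletons. This is possible because refining the partition cannot increase $f_b$.

Replacing $\sigma_b$ by $\rho_b$ changes the parities by a vector in $\mathbb F_2^{A_b}$. Some nonempty set of these $d+1$ vectors has sum zero. Making the corresponding replacements preserves the sum of the types and lowers the cost. This proves the claim.

Let $\Lambda_a$ be the set of positive excesses that occur in optimal choices for the children of $a$.

**Claim 2.** $|\Lambda_a|\le L:=2dq2^q$.

Group the children according to their sets of types of excess 0. There are at most $2^q$ groups. Suppose that $b$ has type $\sigma$, with positive excess, in an optimal choice. Let $b'$ be a child in the same group at which $\sigma$ has smaller excess.

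Then $b'$ has positive excess in this choice, since otherwise exchanging the types of $b$ and $b'$ would lower the cost. By Claim 1 there are fewer than $2d$ such children $b'$. So the excess of $\sigma$ at $b$ is one of the $2d$ smallest values that it takes in the group. This proves the claim.

For a leaf $e$, put $\Lambda_e=\{c_e\}$. Introduce a variable $y_{a,\lambda}$ for every node $a$ and every $\lambda\in\Lambda_a$. For each node $b$ with parent $a$, impose every homogeneous linear equation in the variables of $a$ and $b$ that

- has integer coefficients whose absolute values sum to at most $4d+1$, and
- holds when each variable is set equal to its index $\lambda$.

Call the resulting system $\Sigma$.

**Claim 3.** *If $y$ solves $\Sigma$, then the vector $c'$ defined by $c'_e=y_{e,c_e}$ is a multiple of $c$.*

We show by induction that each node $a$ has constants $\kappa_a,\kappa'_a$ with the following property. If $x$ is a cheapest vector of some type at $a$, then there is a multiset $M$ of at most $2d$ elements of $\Lambda_a$ such that
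$$cx=\kappa_a+\sum_{\lambda\in M}\lambda,\qquad c'x=\kappa'_a+\sum_{\lambda\in M}y_{a,\lambda}.\tag{9}$$
At a leaf $e$, a cheapest vector has at most two copies of $e$, and we take both constants to be 0.

Now let $a$ be a vertex. For each child $b$, fix a vector $x^0_b$ that has some type and costs $\mu_b$. If $x$ is cheapest of its type at $a$, then its restrictions $x_b$ are cheapest for the types of an optimal choice. So $\lambda_b=cx_b-cx^0_b$ is either 0 or an element of $\Lambda_a$.

By (9) at $b$, the number $\lambda_b$ is a signed sum of at most $4d$ elements of $\Lambda_b$. This relation is an equation of $\Sigma$. Hence $c'x_b-c'x^0_b$ equals 0 if $\lambda_b=0$, and equals $y_{a,\lambda_b}$ otherwise. Summing over the children and using Claim 1 gives (9), with $\kappa_a=\sum_b\mu_b$ and $\kappa'_a=\sum_bc'x^0_b$.

At the root, the multisets of two optimal $T$-tours have equal sums, and this too is an equation of $\Sigma$. So $c'$ is constant on the optimal $T$-tours. Since $c>0$, the face defined by $cx\ge\tau$ is the convex hull of these $T$-tours. Its affine hull is the hyperplane $cx=\tau$, so $c'$ is a multiple of $c$. This proves the claim.

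Fix two edges $e$ and $g$. We show that a bounded part of $\Sigma$ already determines $c_e/c_g$. For a node $b$ with parent $a$, let $U_b\subseteq\mathbb R^{\Lambda_a}$ consist of those values of the variables of $a$ that extend to a solution of the equations imposed for $b$ and its descendants. This is a linear subspace.

Since $|\Lambda_a|\le L$, we can select at most $L$ children of $a$ whose subspaces have the same intersection as those of all children. Also select the children that lie on the paths from $r$ to $e$ and $g$. Let $F'$ be the tree reached from $r$ through selected children. It contains $e$ and $g$ and has at most $(L+3)^d$ nodes.

Every solution of the equations on $F'$ extends to a solution of $\Sigma$. To see this, work upward through $F'$. Once the solution has been extended to the full subtrees of the selected children of $a$, the values at $a$ lie in $U_b$ for every selected child $b$. They therefore lie in $U_b$ for every child, and we can extend to the remaining subtrees.

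By Claim 3, the equations on $F'$ force $(y_{e,c_e},y_{g,c_g})$ to be a multiple of $(c_e,c_g)$. They involve at most $n=L(L+3)^d$ variables. By Cramer's rule, their solution space has a basis of integer vectors with entries of absolute value at most $B=(4d+1)^n$. Some basis vector has $y_{g,c_g}\ne0$, because setting each variable equal to its index gives a solution.

So $c_e/c_g$ is a ratio of positive integers that are at most $B$. This holds for every $e$. Thus $B!\,c/c_g$ is an integer vector with entries at most $B\cdot B!$, and we may take $K(d)=B\cdot B!$. □

If $\Theta_k$ is also excluded, then the graph itself has bounded size.

**Theorem 5.2** *For all $d$ and $k\ge3$ there is a number $n(d,k)$ with the following property. Suppose that $G$ is $\Theta_k$ minor free and has no path with more than $d$ vertices. If $Q(G,T)$ has a positive facet for some $T$ with $|T|\le2$, then $|V|\le n(d,k)$.*

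*Proof.* By Lemma 2.7 we may assume that $G$ is 2-connected. Take a depth-first search tree. Suppose that some vertex has at least $kd^2$ children that are not leaves. By 2-connectivity, the subtree of each such child sends two disjoint edges to the child's proper ancestors. This gives a path with at least three edges that joins two of these ancestors and has its interior in the subtree. Some $k$ of these paths have the same ends, and they form a subdivision of $\Theta_k$, a contradiction.

Let $X$ consist of $T$ and the vertices that are not leaves. We have shown that $|X|\le p:=(kd^2)^d+2$. No two vertices outside $X$ are adjacent.

Let $cx\ge\tau$ be the positive facet, and let $w\notin X$. If all optimal $T$-tours had degree 2 at $w$, then $c$ would be supported on $\delta(w)$. This is impossible, since some edge is not incident with $w$. So some optimal $T$-tour visits $w$ at least twice.

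Fix an Euler trail of this $T$-tour that starts and ends in $X$. Choose one passage $h,w,h'$ of the trail, and assign $w$ to the pair $\{h,h'\}\subseteq X$. We allow $h=h'$.

We claim that at most $2p^2+1$ vertices are assigned to any pair $\{h,h'\}$. Suppose that there are more. Among them, choose $w$ with $c_{hw}+c_{wh'}$ largest, and consider its trail. Three of the other vertices assigned to the pair, say $w_1,w_2,w_3$, have passages in this trail between the same two vertices $g,g'\in X$. Make the following changes.

1. Replace the passage $h,w,h'$ by $h,w_1,h'$. The cost does not increase, and $w$ is still visited.
2. Delete the edges of the original passage $g,w_1,g'$. The cost strictly decreases, and $w_1$ is still visited.
3. Replace the edges of the passage $g,w_2,g'$ by two copies of the cheaper one. The cost does not increase.

The parity changes in the last two steps cancel. The multigraph stays connected, because the passage through $w_3$ still joins $g$ to $g'$. We have found a cheaper $T$-tour, a contradiction.

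Hence $|V|\le p+p^2(2p^2+1)$. □

## 6 Characterization of Bounded and Finite Descriptions

We can now prove the main theorems.

*Proof of Theorem 2.4.* (a) Suppose that every $L_k$ is a minor of some graph in $\mathcal G$. Then the coefficients are unbounded, by Example 1.1 and Lemma 2.6.

Conversely, suppose that every graph in $\mathcal G$ is $L_k$ minor free. By Lemma 2.7, each facet other than a nonnegativity inequality is the lift of a positive tour facet of a minor $H$. By Theorem 4.3, no path of $H$ has more than $d(k)$ vertices. By Theorem 5.1, the coefficients are at most $K(d(k))$.

(b) Suppose that condition 3 holds. Then Theorem 5.2 bounds the number of vertices of the minor $H$ above. There are finitely many such graphs, each with finitely many facets. This gives condition 1.

Suppose that condition 1 holds. The polyhedra are full dimensional, so every facet is a nonnegativity inequality or a positive multiple of a lift from the list. Lifting changes neither the set of nonzero coefficients nor the right-hand side. This gives condition 2.

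Finally, suppose that condition 3 fails. Then the graphs in $\mathcal G$ contain arbitrarily large $L_k$ or arbitrarily large $\Theta_k$ as minors, and in the second case we may take $k$ odd. Example 1.1 gives facets with right-hand sides $8k-14$ and $3k+1$, respectively. By Lemma 2.6, condition 2 fails. □

*Proof of Theorem 2.5.* Suppose that every graph in $\mathcal G$ is $C_k$ minor free. By Lemma 2.7, each facet of a walk polyhedron, other than a nonnegativity inequality, is the lift of a positive facet of some $Q(H,T')$ with $|T'|\le2$. The minor $H$ is $K_2$ or is 2-connected, so by Theorem 4.2(a) its paths have at most $k^2$ edges.

Theorem 5.1 now bounds the coefficients. If $\Theta_k$ is also excluded, then Theorem 5.2 bounds the size of $H$, so the polyhedra are finitely described. As before, a finite description implies bounded right-hand sides.

For the converse statements, apply Lemma 2.6 to Example 1.1. The cycle $C_{k+3}$ has a walk facet with coefficient $k-2$ and right-hand side $5k-8$. For even $k$, the graph $\Theta_k$ has a walk facet with right-hand side $3k+1$. □
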